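# No stepsize rule improves the worst-case complexity order of gradient-related methods with a positive angle tolerance

Claude

*Autonomous unpublished manuscript*

Steepest descent can be accelerated by its stepsizes alone. It is shown that this fails, in the worst case, once the search direction may deviate from the negative gradient by a fixed angle $\theta>0$, however small. There are convex quadratics and admissible directions for which every sequence of real stepsizes needs $\Omega(\epsilon^{-2})$ iterations to reduce the gradient norm to $\epsilon$. The classical convex and strongly convex rates cannot be improved in order either. Stepsizes can only gain a factor depending on the angle: at most $e^{O(1/\theta^2)}$ in general, and $O(\theta^{-2})$ for monotone linesearches. For small $\theta$, sufficiently small $\epsilon$ and possibly non-convex objectives with Lipschitz gradient and Hessian, a non-monotone method gains $e^{\Omega(1/\theta)}$. This method uses the Lipschitz constants and may return to earlier iterates.

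**Keywords:** non-linear optimization; evaluation complexity; lower bounds; gradient-related directions; non-monotone methods; stepsize acceleration

## 1. Introduction

Cartis, Sampaio and Toint [1] showed that gradient-related methods with the non-monotone linesearch of Grippo et al. [2], in its Goldstein form, find a point with gradient norm at most $\epsilon$ in $O(\epsilon^{-2})$ evaluations. They concluded that these methods match simple steepest descent in the worst case. The examples supporting the sharpness of this order [3,4] concern particular stepsizes, so they do not say whether a better linesearch would do better. Finding a slow example for exact linesearches without monotonicity was left open in [1].

For steepest descent itself, better stepsizes do change the order. This was proved by Young [5] for quadratics and by Altschuler and Parrilo [6] for smooth convex functions. For non-convex functions with Lipschitz gradient and Hessian, Liu et al. [7] reached $\epsilon^{-7/4}$ up to a logarithmic factor. He and Jiang [8] obtained $O(\epsilon^{-7/4})$, which is optimal among deterministic first-order methods [9]. These schemes use occasional very long steps, which may increase the objective. Since gradient-related methods usually inherit the properties of steepest descent, one might expect the acceleration to persist for directions close to the negative gradient.

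The closest results on inexact directions concern specific methods. De Klerk et al. [10] determine the rate of exact linesearches under relative gradient errors. Vernimmen and Glineur analyse constant stepsizes [11] and study long-step schedules numerically [12]. Knyazev and Lashuk [13] show that a variable preconditioner can reduce conjugate gradients to the speed of steepest descent. Agarwal et al. [14] prove that fractal Chebyshev schedules are stable under bounded additive errors. On the role of monotonicity, Galli et al. [15] note that a bound showing non-monotone linesearches to be faster is still missing.

The purpose of this paper is to treat all stepsize rules at once. We prove that, for any positive angle tolerance, some admissible directions force the order $\epsilon^{-2}$ on a convex quadratic, even if the stepsizes are chosen with full knowledge of the problem. The bound of [1] is thus optimal for every linesearch, and neither convexity nor additional smoothness helps. We also show that, for small angles and Lipschitz Hessians, abandoning monotonicity improves the best possible constant exponentially in the inverse of the angle.

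The mechanism is as follows. A long step along a slightly wrong direction displaces many stiff components, which must be removed afterwards. If their curvatures form a geometric sequence, the path that removes them is much longer than the displacement, as Gupta et al. [16] observed for the gradient flow. A small backward tilt of the directions along this path then cancels the long step. We turn this into a proof by constructing a convex function that hardly decreases anywhere on the search line. It plays a role similar to that of an extremal norm for a switched linear system [17].

Section 2 describes the problem and the algorithms. Section 3 proves the lower bounds and Section 4 the upper bound for a non-monotone method. Section 5 discusses the results.

## 2. The problem and algorithms

We consider

$$\min_{x\in\Re^n} f(x) \tag{2.1}$$

under the following assumptions, the last of which is needed only in Section 4.

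**AF0** $f(x)\ge\kappa_{\rm lbf}$ for all $x$. We write $\Delta=f(x_0)-\kappa_{\rm lbf}$.

**AF1** $f$ is continuously differentiable, with gradient $g(x)$.

**AF2** $g$ is Lipschitz continuous with constant $L_g>0$.

**AF3** The Hessian of $f$ exists and is Lipschitz continuous with constant $L_H>0$.

The Euclidean norm is $\|\cdot\|$, the $j$-th component of $x$ is $[x]_j$, and $g_k=g(x_k)$. As in [1], a direction $d_k$ is gradient-related if

$$\langle g_k,d_k\rangle\le-\kappa_1\|g_k\|^2\quad\text{and}\quad\|d_k\|\le\kappa_2\|g_k\|, \tag{2.2}$$

where $0<\kappa_1\le\kappa_2$. The *angle tolerance* is $\theta=\arccos(\kappa_1/\kappa_2)$, and $\theta=0$ gives steepest descent.

> **Algorithm 2.1** A gradient-related method with arbitrary stepsizes.
>
> **Step 0: Initialization.** Given $x_0$ and $\epsilon$, set $k=0$.
>
> **Step 1: Termination.** Stop if $\|g_k\|\le\epsilon$.
>
> **Step 2: Direction.** Receive a direction $d_k$ satisfying (2.2).
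>
> **Step 3: Step.** Choose $i\le k$ and $t_k\in\Re$, and set $x_{k+1}=x_i+t_kd_i$. Increase $k$ by one and go to Step 1.

Ordinary linesearch methods, including those of [1], take $i=k$. Allowing $i<k$ also covers watchdog techniques [18]. We call the method *monotone* if $f(x_{k+1})\le f(x_i)$ at every step. As in [1], a worst-case bound must hold for all directions satisfying (2.2). Our lower bounds count iterations, so they hold even if function evaluations are free.

Put $v_k=-\kappa_1d_k/\kappa_2^2$. Expanding the square and using (2.2) gives

$$\|v_k-g_k\|\le\sin\theta\,\|g_k\|, \tag{2.3}$$

and AF2 then yields

$$f(x_k-v_k/L_g)\le f(x_k)-\frac{\|g_k\|^2-\|v_k-g_k\|^2}{2L_g}\le f(x_k)-\frac{\cos^2\theta}{2L_g}\|g_k\|^2. \tag{2.4}$$

A constant stepsize therefore needs at most $2L_g\Delta/(\epsilon^2\cos^2\theta)$ iterations.

## 3. Worst-case complexity for arbitrary stepsizes

Throughout this section $\theta>0$. A *direction field* is a map $x\mapsto d(x)$ satisfying (2.2) at every point. We take $d_k=d(x_k)$ for a field fixed before any stepsize is chosen, and we set ${\rm sign}(0)=1$.

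**Lemma 3.1** *Suppose that $p\ne0$ and*

$$|\langle p,g(x)\rangle|\le\sin\theta\,\|p\|\,\|g(x)\|. \tag{3.1}$$

*Then some $d$ orthogonal to $p$ satisfies* (2.2) *at $x$. Consequently, if $\Psi(\cdot)\ge\langle p,\cdot\rangle$ on $\Re^n$, then $\Psi(x+td)\ge\langle p,x\rangle$ for all $t\in\Re$.*

*Proof* Write $g=g(x)$, and take $d=0$ if $g=0$. Otherwise let $u$ be the projection of $g$ on $p^\perp$. Then $\langle g,u\rangle=\|u\|^2$ and, by (3.1), $\|u\|\ge\cos\theta\,\|g\|$. Hence $d=-\kappa_2\|g\|u/\|u\|$ satisfies (2.2). □

We shall also use the fact that, for any reals $a_0,\dots,a_r$, there are signs such that

$$|a_0\pm a_1\pm\dots\pm a_r|\le\max_j|a_j|. \tag{3.2}$$

It suffices to give each term the sign opposite to that of the preceding partial sum.

Our first example has a dimension that depends only on $\theta$. Let $a=10/\sin\theta$ and $J=\lceil100/\sin^4\theta\rceil$. For $x=(z,y)\in\Re\times\Re^J$ and a differentiable function $\varphi$, define

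$$f(x)=\varphi(z)+\frac12\sum_{j=1}^J2^{j-J}[y]_j^2, \tag{3.3}$$

$$W_i(y)=\sum_{j=1}^i(1+2^{j-i})\,|[y]_j|,\qquad W(y)=\max_{1\le i\le J}W_i(y),\qquad Z(x)=z-\frac{W(y)}a .$$

The quantity $Z$ measures the progress in $z$, less the amount that will be lost in removing $y$. Note that

$$0\le W(y)\le2\|y\|_1\quad\text{and}\quad\|y\|_1\le2^J\|g(x)\|. \tag{3.4}$$

**Lemma 3.2** *There is a direction field for* (3.3) *such that, for all $x$ and all $t\in\Re$,*

$$Z(x+td(x))\le Z(x)+2^J|\varphi'(z)|. \tag{3.5}$$

*Proof* Fix $x$, and put $\Psi=-aZ$, $g=g(x)$ and $\gamma_j=2^{j-J}|[y]_j|$.

- Suppose that $|\varphi'(z)|\le\frac12\sin\theta\,\|g\|$. Let $i$ attain the maximum defining $W(y)$, and put $W_0=0$. Multiplying $W_i(y)\ge W_{i-1}(y)$ by $2^{i-J}$ gives $\sum_{j<i}\gamma_j\le2\gamma_i$. Let $p$ have $z$-component $-a$, and $y$-components $(1+2^{j-i})\,{\rm sign}[y]_j$ for $j\le i$ and zero for $j>i$. Then $\Psi\ge\langle p,\cdot\rangle$, with equality at $x$, and
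$$|\langle p,g\rangle|\le a|\varphi'(z)|+\frac32\sum_{j<i}\gamma_j+2\gamma_i\le10\|g\|\le\sin\theta\,\|p\|\,\|g\|.$$
By Lemma 3.1, there is an admissible $d$ with $Z(x+td)\le Z(x)$ for all $t$.

- Otherwise, let $p=(-a,\pm1,\dots,\pm1)$, with signs chosen by (3.2) so that $|\langle p,g\rangle|\le a\|g\|$. Since $\|p\|\ge\sqrt J\ge a/\sin\theta$, (3.1) holds. Moreover $\Psi\ge\langle p,\cdot\rangle$, because $W\ge W_J\ge\|\cdot\|_1$. By (3.4),
$$\Psi(x)-\langle p,x\rangle\le3\|y\|_1\le\frac{6\cdot2^J}{\sin\theta}|\varphi'(z)|\le a2^J|\varphi'(z)|,$$
and Lemma 3.1 gives (3.5). □

**Theorem 3.3** *Let $\theta>0$, $\tau\in(0,1)$ and $n=1+\lceil100/\sin^4\theta\rceil$. There are a convex $C^\infty$ function on $\Re^n$, bounded below and with bounded derivatives of each order at least two, and a direction field with the following property. For every $x_0$ there is a $c>0$ such that, whatever the choices in Step 3, the iterates of Algorithm* 2.1 *satisfy*

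$$\|g_k\|\ge c\,(k+1)^{-1/2-\tau}.$$

*Proof* Use (3.3), with $\varphi'$ smooth, non-decreasing, constant for $z\le0$ and equal to $-z^{-1-\tau}$ for $z\ge1$. Then $f$ has the stated properties.

Since $Z(x)\le z$ and $|\varphi'|$ is non-increasing, (3.5) shows that a step increases $Z$ by at most $2^JZ^{-1-\tau}$ if $Z\ge1$, and by at most a constant otherwise. By the mean value theorem, a step increases $\max[1,Z]^{2+\tau}$ by at most a constant. Hence $Z(x_k)\le C(k+1)^{1/(2+\tau)}$, with $C$ independent of the choices in Step 3.

If $\|g_k\|\le1$, then (3.4) shows that the $z$-component of $x_k$ is at most $Z(x_k)+2^{J+1}$. The conclusion follows from $\|g(x)\|\ge|\varphi'(z)|$ and $(1+\tau)/(2+\tau)\le\frac12+\tau$. □

This single function is slow for all linesearches, exact or not and monotone or not. For $\theta>0$, it provides the example asked for in [1].

We next remove $\tau$ and improve the dependence on $\theta$, at the price of a dimension logarithmic in $1/\epsilon$. Put

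$$m=\lceil100/\sin^2\theta\rceil\quad\text{and}\quad K_\theta=10^m.$$

For a condition number $\chi=2^J$, where $J\ge0$ is now any integer, let $\mu=L_g/\chi$, $\lambda_j=2^j\mu$ and

$$f(x)=\frac12\sum_{j=0}^J\lambda_j[x]_j^2. \tag{3.6}$$

For each set $S\subseteq\{0,\dots,J\}$ containing $0$, and each $j\in S$, define

$$c_j^S=3+\sum_{l\in S,\,l<j}2^{l-j}-\sum_{l\in S,\,l>j}2^{j-l}\ \in[2,4].$$

Finally, let

$$\Psi_S(x)=\sum_{j\in S}c_j^S\,|[x]_j|\quad\text{and}\quad\Psi(x)=\max_S\Psi_S(x),$$

so that $\Psi$ is a norm with $2\|x\|_1\le\Psi(x)\le4\|x\|_1$.

**Lemma 3.4** *If $\chi>K_\theta$, there is a direction field for* (3.6) *such that, for all $x$ and all $t\in\Re$,*

$$\Psi(x+td(x))\ge(1-K_\theta/\chi)\,\Psi(x). \tag{3.7}$$

*Proof* Fix $x$, and put $g=g(x)$ and $\gamma_j=\lambda_j|[x]_j|$. For any $S$ and any $l\notin S$, the definitions give

$$\lambda_l\big(\Psi_{S\cup\{l\}}(x)-\Psi_S(x)\big)=c_l^{S\cup\{l\}}\gamma_l+\sum_{j\in S,\,j>l}4^{l-j}\gamma_j-\sum_{j\in S,\,j<l}\gamma_j. \tag{3.8}$$

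Now let $S$ attain the maximum defining $\Psi(x)$, and put $G=\sum_{j\in S}\gamma_j$ and $i=\max S$. If $i>0$, applying (3.8) to $S\setminus\{i\}$ and $l=i$ gives $G-\gamma_i\le4\gamma_i$. Thus, also when $i=0$,

$$G\le5\gamma_i\le5\|g\|. \tag{3.9}$$

Suppose first that $|S|\ge m$. Let $[p]_j=c_j^S\,{\rm sign}[x]_j$ on $S$, and $[p]_j=0$ elsewhere. Then $|\langle p,g\rangle|\le20\|g\|$ and $\|p\|\ge2\sqrt m\ge20/\sin\theta$, so (3.1) holds. As $\Psi\ge\langle p,\cdot\rangle$ with equality at $x$, Lemma 3.1 gives a direction along which $\Psi$ does not decrease at all.

Suppose now that $|S|<m$. Split $S$ into maximal blocks of consecutive integers. The first block, of length $r$ say, contributes at most $5^r\mu\|x\|_1$ to $G$. For a later block $\{l+1,\dots,l+r\}$ we have $l\notin S$, so (3.8) is non-positive and

$$\sum_{j=l+1}^{l+r}\gamma_j\le4^r\sum_{j\in S,\,j<l}\gamma_j.$$

Including this block therefore multiplies the partial sum by at most $1+4^r\le5^r$. It follows that

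$$G\le5^{m-1}\mu\|x\|_1. \tag{3.10}$$

The non-positivity of (3.8) also gives $\gamma_l\le G/2$ for every $l\notin S$.

Since $\chi>K_\theta$, we have $J\ge m$. Let $S'=S\cup\{J-m+1,\dots,J\}$. Define $[p]_j=c_j^{S'}{\rm sign}[x]_j$ on $S$, $[p]_l=\pm c_l^{S'}$ on $S'\setminus S$, and $[p]_j=0$ elsewhere. By (3.2) and (3.9), the signs can be chosen so that $|\langle p,g\rangle|\le20\|g\|$. Again $\|p\|\ge2\sqrt m$, so (3.1) holds, and $\Psi\ge\Psi_{S'}\ge\langle p,\cdot\rangle$.

Each added index $l$ lowers the coefficient of an index $j\in S$ with $j<l$ by $\lambda_j/\lambda_l$. Hence

$$\Psi(x)-\langle p,x\rangle\le\sum_{l\in S'\setminus S}\frac{G+4\gamma_l}{\lambda_l}\le\frac{3\cdot2^mG}{L_g}\le\frac{10^m}{\chi}\Psi(x),$$

where the last inequality uses (3.10). Lemma 3.1 now gives (3.7). □

Our main result follows.

**Theorem 3.5** *Let $\theta>0$ and $L_g>0$. In each of the following cases, there are a quadratic* (3.6)*, a starting point and a direction field for which the stated bound holds whatever the choices in Step 3 of Algorithm* 2.1.

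(i) *Given $\Delta,\epsilon>0$ with $9\epsilon^2\le L_g\Delta$, one has $f(x_0)-\min f=\Delta$ and*
$$\|g_k\|>\epsilon\quad\text{for all }\ k\le\frac{L_g\Delta}{54K_\theta\,\epsilon^2}.$$

(ii) *Given $R>0$ and $N\ge1$, the point $x_0$ is at distance $R$ from the minimizer and*
$$f(x_k)-\min f\ge\frac{L_gR^2}{96K_\theta N}\quad\text{for all }\ k\le N.$$

(iii) *Given a condition number $\chi=2^J>K_\theta$,*
$$f(x_k)-\min f\ge\tfrac14(1-K_\theta/\chi)^{2k}\,(f(x_0)-\min f)>0\quad\text{for all }k.$$

*Proof* Take $x_0=(R,0,\dots,0)$, so that $\Psi(x_0)=3R$ and $f(x_0)=\frac12\mu R^2$. If $\chi>K_\theta$, Lemma 3.4 and induction give

$$\|x_k\|_1\ge\tfrac34(1-K_\theta/\chi)^kR.$$

Since $\sum_j1/\lambda_j\le2/\mu$, we have $\|g(x)\|\ge\frac12\mu\|x\|_1$ and, by the Cauchy–Schwarz inequality, $f(x)\ge\frac14\mu\|x\|_1^2$. This proves (iii). It also shows that

$$\|g_k\|\ge\tfrac14\mu R\quad\text{and}\quad f(x_k)\ge\tfrac1{16}\mu R^2\qquad\text{for }k\le\chi/(3K_\theta). \tag{3.11}$$

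If $\chi\le K_\theta$, (3.11) concerns only $k=0$ and remains true.

For (i), let $\chi$ be the largest power of two not exceeding $L_g\Delta/(9\epsilon^2)$, and let $R=\sqrt{2\Delta/\mu}$. Then $\mu R\ge\sqrt{18}\,\epsilon>4\epsilon$ and $\chi>L_g\Delta/(18\epsilon^2)$. For (ii), let $\chi$ be the smallest power of two that is at least $3K_\theta N$. In both cases (3.11) gives the result. □

For monotone methods, the exponential factor $K_\theta$ can be replaced by a polynomial one.

**Theorem 3.6** *Let $\theta>0$ and $0<9\epsilon^2\le L_g\Delta$. There are a convex quadratic on $\Re^2$ satisfying* AF2*, a point $x_0$ with $f(x_0)-\min f=\Delta$, and a direction field such that every monotone instance of Algorithm* 2.1 *has*

$$\|g_k\|>\epsilon\quad\text{for all }\ k\le\frac{L_g\Delta\sin^2\theta}{27\epsilon^2}.$$

*Proof* Let $f(z,y)=\frac12(\mu z^2+L_gy^2)$ with $\mu=9\epsilon^2/\Delta$, and start from $(z_0,0)$ with $\mu z_0=\sqrt{18}\,\epsilon$. At any point, let $\phi\in[0,\pi/2]$ be the angle between the gradient $g$ and the $z$-axis. Obtain $d$ by rotating $-\kappa_2g$ within its quadrant until this angle is $\psi=\min[\phi+\theta,\pi/2]$. Then (2.2) holds.

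The curvature along $d$ is at least $L_g\sin^2\theta$, so a monotone step has length at most $2\|g\|/(L_g\sin^2\theta)$. Since $\|g\|\cos\psi\le\mu|z|$, it changes $z$ by at most $2\mu|z|/(L_g\sin^2\theta)$. For $k\le L_g\sin^2\theta/(3\mu)$, the iterate $x_k$ therefore has $|z|\ge z_0/3$, and so $\|g_k\|\ge\sqrt2\,\epsilon$. □

## 4. Worst-case complexity of a non-monotone method

We now show that an exponential factor cannot be avoided in Theorem 3.5(i). In this section, $O(\cdot)$ hides only absolute constants until Corollary 4.6.

Following the recursive principle of [6,14], define lists of stepsizes by concatenation:

$$S_0=(1,1),\qquad X_j=(S_j,\;2\cdot5^j,\;S_j),\qquad S_{j+1}=(S_j,X_j,S_j).$$

The list $S_j$ has $(7\cdot4^j-1)/3$ entries. Associate with a list $(h_k)$ the polynomial $\prod_k(1-h_k\lambda)$, and let $P_j$ be that of $S_j$.

**Lemma 4.1** *On $[0,1]$, the polynomials of $S_j$ and $X_j$ are bounded in modulus by $(1+5^j\lambda)^{-2}$. The polynomial of any final segment of a concatenation of such lists is bounded in modulus by one.*

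*Proof* We have $P_0=(1-\lambda)^2\le(1+\lambda)^{-2}$, and $P_{j+1}=(1-2w)P_j^4$ with $w=5^j\lambda$. The bound on $P_j$ follows by induction from

$$|1-2w|(1+5w)^2=|1+8w+5w^2-50w^3|\le(1+w)^8.$$

It implies $|(1-2w)P_j|\le1$, which gives the bound for $X_j$. The last claim follows by induction, because $X_j$ and $S_{j+1}$ are concatenations of the lists $S_j$ and $(2\cdot5^j,S_j)$. □

Fix a symmetric matrix $0\preceq A\preceq I$ and an error level $\sigma$. A *run* of a list is a sequence

$$g_{k+1}=g_k-h_kA(g_k+e_k),\qquad\|e_k\|\le\sigma\|g_k\|.$$

Its first and last vectors are its *input* and *output*. Its *length* and *drift* are

$$\ell=\sum_kh_k\|g_k\|\quad\text{and}\quad\xi=-\sum_kh_k\prod_{i>k}(I-h_iA)\,e_k.$$

If $P$ is the polynomial of the list, the output is $P(A)g_0+A\xi$. For concatenations of the lists $S_j$ and $X_j$, Lemma 4.1 gives $\|\xi\|\le\sigma\ell$.

**Lemma 4.2** *There is an absolute constant $\eta_0>0$ such that, if $\eta=(J+1)\sigma\le\eta_0$, every run of $S_J$ satisfies*

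$$\ell\le4\cdot5^J\|g_0\|\quad\text{and}\quad\|A\xi\|\le500\,\eta\,\|g_0\|.$$

*Proof* Let $D_l=5^lA(I+5^lA)^{-2}$ and

$$\|w\|_*=\|w\|+\sum_{l=0}^J\|D_lw\|\le(J+2)\|w\|.$$

We have $\|D_l\|\le\frac14$ and $\|D_iD_l\|\le5^{-|i-l|}$. Hence, whenever $|P(\lambda)|\le(1+5^l\lambda)^{-2}$ on $[0,1]$,

$$\|AP(A)w\|\le5^{-l}\|D_lw\|\quad\text{and}\quad\|AP(A)w\|_*\le2\cdot5^{-l}\|w\|. \tag{4.1}$$

By homogeneity, it suffices to consider inputs of norm one. We prove the following statements by induction.

- (a$_j$), for $j\le J$: every run of $S_j$ has $\ell\le4\cdot5^j$ and $\|A\xi\|_*\le500\eta$.
- (b$_j$), for $j<J$: every run of $X_j$ has $\ell\le10\cdot5^j$ and an output of norm at most $1.1$.

A run of $S_0$ has $\ell\le3$ and $\|A\xi\|_*\le3(J+2)\sigma\le6\eta$, which proves (a$_0$).

*Proof of* (b$_j$). Assume (a$_l$) for $l\le j$ and (b$_l$) for $l<j$. Let $\xi$ be the drift of the first copy of $S_j$ in $X_j$, and let $e$ be the error in the step $h=2\cdot5^j$. The input of the second copy is $u+Aw$, where

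$$u=(I-hA)P_j(A)g_0+A\xi\quad\text{and}\quad w=-h(A\xi+e).$$

Thus $\|u\|\le1+O(\eta)$ and $\|w\|_*=O(\eta)5^j$.

Let $\ell'$ be the length of the second copy, and let $m_l$ be the norm of the output of its initial segment $S_l$. Put $\Sigma=\sum_{l<j}5^lm_l$. This copy consists of $S_0$ followed by the pairs $(X_l,S_l)$ for $l<j$. Hence

$$\ell'\le3(\|u\|+\|w\|)+14.4\,\Sigma. \tag{4.2}$$

Clearly $m_0\le(1+\sigma)^2(\|u\|+\|w\|)$. For $1\le l\le j$, the output of the initial $S_l$ is

$$P_l(A)(u+Aw)+AP_{l-1}(A)\xi'+A\xi'',$$

where $\xi'$ and $\xi''$ are the drifts of its two parts $(S_{l-1},X_{l-1})$ and $S_{l-1}$. Here $\|\xi'\|\le\sigma\ell'$ and $\|A\xi''\|\le550\eta\,m_{l-1}$. By (4.1),

$$5^lm_l\le5^l\|u\|+\|D_lw\|+5\sigma\ell'+O(\eta)\,5^{l-1}m_{l-1}. \tag{4.3}$$

Summing over $l<j$ gives $\Sigma\le\frac14(5^j-1)+O(\eta)(5^j+\ell'+\Sigma)$. For small $\eta_0$, this and (4.2) yield $\Sigma=O(5^j)$ and $\ell'\le(3.6+O(\eta))5^j$.

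The run of $X_j$ therefore has length at most $(4+2+3.6+O(\eta))5^j\le10\cdot5^j$. Moreover $m_j\le1+O(\eta)\le1.1$, by (4.3) with $l=j$, or by the bound on $m_0$ if $j=0$.

*Proof of* (a$_{j+1}$). Assume (a$_l$) and (b$_l$) for $l\le j$. The length of a run of $S_{j+1}$ is at most $(4+14.4(1+500\eta))5^j\le4\cdot5^{j+1}$.

To bound the drift, split $S_{j+1}$ into the $2j+3$ pieces

$$S_j,\ X_j,\ S_{j-1},\ X_{j-1},\ \dots,\ S_0,\ X_0,\ S_0,$$

and let $\Gamma$ be the largest norm of their inputs. A piece with index $l$ has drift of norm at most $10\sigma5^l\Gamma$, and the next piece has index at least $l-1$. By (4.1), this drift contributes at most $100\sigma\Gamma$, in the norm $\|\cdot\|_*$, to the output of any later piece. All earlier pieces together contribute at most $200\eta\Gamma$.

The output of each piece $S_l$ thus has norm at most $1+700\eta\Gamma$. Using (b$_l$), we obtain $\Gamma\le1.1(1+700\eta\Gamma)$, so $\Gamma\le2$. Adding the contribution of the final $S_0$ gives $\|A\xi\|_*\le206\eta\Gamma\le500\eta$. □

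We now state the method. Replacing $f(x)$ by $L_g\epsilon^{-2}f(\epsilon x/L_g)$, we may assume that $L_g=\epsilon=1$. In terms of the original constants, the Hessian's Lipschitz constant is then $\rho=L_H\epsilon/L_g^2$. Write $v(x)$ for the scaled direction (2.3) received at an iterate $x$. A *step of size $h$* moves from $x$ to $x-hv(x)$.

> **Algorithm 4.1** A non-monotone instance of Algorithm 2.1.
>
> **Step 0: Initialization.** Given an integer $J$, set $T=5^J$, $q=14JT^5$ and $x=x_0$.
>
> **Step 1: Termination.** Stop if $\|v(x)\|\le\frac12$.
>
> **Step 2: Large gradient.** If $\|v(x)\|>T$, update $x$ by a step of size one and go to Step 1.
>
> **Step 3: Long steps.** Starting from $x$, take steps with the sizes listed in $S_J$. If a step would end farther than $T^3$ from $x$, omit it and go to Step 4. If the final point $x^+$ satisfies
> $$f(x^+)+\tfrac12T\|v(x^+)\|^2\le f(x)+\tfrac14T\|v(x)\|^2, \tag{4.4}$$
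> set $x=x^+$ and go to Step 1.
>
> **Step 4: Recovery.** From $x$ and from each point generated in Step 3, take $q+1$ steps of size one. Replace $x$ by the end point with the lowest objective value, and go to Step 1.

The idea of turning the failure of a convex scheme into progress through negative curvature comes from Carmon et al. [19]. Here it has to be done using only the supplied directions.

For the analysis, let $\eta>0$ be a sufficiently small absolute constant and put $\sigma=\eta/(J+1)$. We assume that

$$J\ge J_0,\qquad\sin\theta\le\sigma\qquad\text{and}\qquad\rho\le T^{-23}. \tag{4.5}$$

Here $J_0$ is a sufficiently large absolute constant, chosen after $\eta$, so that in particular $\sigma\ge1/T$ and $q+2\le T^6$.

Consider a point $x$ at which Step 3 is entered. Its gradient $g$ satisfies $\|g\|\le2T$. Let $H$ be its Hessian, let $\nu=T^{-5}$, and let $\Pi$ be the spectral projector of $H$ on the eigenvalues not exceeding $-\nu$.

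**Lemma 4.3** *Suppose that* AF1–AF3 *and* (4.5) *hold. Let $\|z_0-x\|\le T^3$ and $z_{i+1}=z_i-v(z_i)$. If $f(z_{q+1})>f(x)-T^8$, then*

$$\|\Pi g(z_0)\|\le O(\eta)\,(\|g(z_0)\|+1). \tag{4.6}$$

*Proof* By AF2, $f(z_0)\le f(x)+T^8$. Hence (2.4) gives $\sum_{i\le q}\|g(z_i)\|^2\le6T^8$. For $i\le q$, it follows that $\|g(z_i)\|$ and $\|v(z_i)\|$ are at most $3T^4$, and that $\|z_i-x\|\le T^{11}$.

Put $\hat g_i=g+H(z_i-x)$ and $e_i=v(z_i)-\hat g_i$. By AF3 and (4.5), $\|\hat g_i-g(z_i)\|\le\sigma/2$. Therefore

$$\hat g_{i+1}=(I-H)\hat g_i-He_i,\qquad\|e_i\|\le\sigma(\|\hat g_i\|+1). \tag{4.7}$$

Let $\omega=1+\nu$ and $\Gamma=\max_{i\le q}\omega^{-i}(\|\hat g_i\|+1)$. Since $\omega^q\ge2^{14J}\ge T^6$, we have $\omega^{-q}\|\hat g_q\|\le\sigma$. For $k\ge1$, we have the elementary bounds

$$|\lambda|\Big(\frac{1-\lambda}\omega\Big)^{k-1}\le\nu+\frac1k\quad(-\nu<\lambda\le1),\qquad|\lambda|\Big(\frac\omega{1-\lambda}\Big)^k\le\nu+\frac2k\quad(-1\le\lambda\le-\nu).$$

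The sum of either right-hand side over $k\le q$ is $O(J)$. Solve (4.7) forwards from $0$ on the range of $I-\Pi$, and backwards from $q$ on the range of $\Pi$. This gives, for $i\le q$,

$$\omega^{-i}\|(I-\Pi)\hat g_i\|\le\|\hat g_0\|+O(\eta)\Gamma\quad\text{and}\quad\omega^{-i}\|\Pi\hat g_i\|\le\sigma+O(\eta)\Gamma.$$

Adding these inequalities yields $\Gamma\le2(\|\hat g_0\|+1)$. The second, with $i=0$, then gives (4.6). □

**Lemma 4.4** *Suppose that* AF1–AF3 *and* (4.5) *hold, and that* (4.6) *holds at $x$ and at every point generated in Step 3. Then the list $S_J$ is completed and* (4.4) *holds.*

*Proof* Denote these points by $x+y_k$, with $y_0=0$, and their gradients and scaled directions by $g_k$ and $v_k$. Let $Q=I-\Pi$, let $A$ be the positive semidefinite part of $H$, and put $\tilde g_k=Qg+Ay_k$. Since $\|QH-A\|\le\nu$,

$$\|Qg_k-\tilde g_k\|\le\nu T^3+\tfrac12\rho T^6\le\sigma.$$

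Together with (4.6) and (2.3), this gives

$$\|g_k\|\le2\|\tilde g_k\|+1\quad\text{and}\quad\|v_k-\tilde g_k\|\le O(\eta)(\|\tilde g_k\|+1). \tag{4.8}$$

With $e_k=Qv_k-\tilde g_k$, we obtain

$$\tilde g_{k+1}=\tilde g_k-h_kA(\tilde g_k+e_k),\qquad\|e_k\|\le\sigma(\|g_k\|+1)\le3\sigma\sqrt{\|\tilde g_k\|^2+1}.$$

The vectors $(\tilde g_k,1)$ thus form a run for the matrix ${\rm diag}(A,0)$ with error level $3\sigma$. If Step 3 is interrupted, include the omitted step in this run and complete it with zero errors.

Let $V=\|v(x)\|\in(\frac12,T]$. The input of the run has norm $O(V)$. Lemma 4.2 and (4.8) bound the sum of the step lengths $h_k\|v_k\|$, including any omitted step, by $O(TV)<T^3$. So Step 3 is not interrupted.

Let $y=x^+-x$ and $r=P_J(A)Qg$. Then $Qy=\bar y+\xi$, where $\bar y$ is the displacement without errors, and Lemma 4.2 gives

$$\|\xi\|=O(\eta)TV\quad\text{and}\quad\|A\xi\|=O(\eta)V.$$

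Consider the model $M(s)=\langle Qg,s\rangle+\frac12\langle s,As\rangle$, whose gradient at $\bar y$ is $r$. Diagonalizing $A$ shows that $M(\bar y)=-\frac12\langle Qg,\beta(A)Qg\rangle$, where, by Lemma 4.1,

$$\beta(\lambda)=\frac{1-P_J(\lambda)^2}\lambda\ge\frac T{1+T\lambda}\ge TP_J(\lambda)^2.$$

Using AF3, $H\preceq A$ and (4.6) at $x$, we deduce that

$$f(x^+)-f(x)\le M(\bar y)+\langle r,\xi\rangle+\tfrac12\langle\xi,A\xi\rangle+\|\Pi g\|\,\|y\|+\tfrac16\rho T^9\le-\tfrac12T\|r\|^2+O(\eta)TV^2.$$

The last vector $\tilde g_k$ equals $r+A\xi$, so (4.8) gives $\|v(x^+)\|^2\le\|r\|^2+O(\eta)V^2$. Hence (4.4) holds for small $\eta$. □

We now return to the original scaling.

**Theorem 4.5** *There are absolute constants $\eta>0$ and $J_0$ with the following property. Suppose that* AF0–AF3 *hold, and that the integer $J\ge J_0$ satisfies*

$$(J+1)\sin\theta\le\eta\quad\text{and}\quad5^{23J}\le\frac{L_g^2}{L_H\,\epsilon}.$$

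*Then, for all directions satisfying* (2.2)*, Algorithm* 4.1 *finds a point with gradient norm at most $\epsilon$ in at most*

$$48\Big(\frac45\Big)^J\frac{L_g\Delta}{\epsilon^2}+24\cdot125^J$$

*steps, each requiring one direction and at most one function evaluation.*

*Proof* Work in the scaled variables, where (4.5) holds. At termination, (2.3) gives $\|g(x)\|\le1$. Define

$$\Phi(x)=f(x)+\tfrac12T\min[\|v(x)\|,T]^2.$$

- Step 2 takes one step and, by (2.4), decreases $\Phi$ by at least $T^2/4$.
- A successful Step 3 takes at most $3\cdot4^J$ steps and decreases $\Phi$ by at least $T/16$.
- If Step 3 fails, Lemmas 4.3 and 4.4 show that Step 4 decreases $f$ by at least $T^8$. Thus $\Phi$ decreases by at least $T^7$, in at most $3\cdot4^JT^6$ steps altogether.

In each case the decrease per step is at least $T/(48\cdot4^J)$. Since $\Phi\ge\kappa_{\rm lbf}$ and $\Phi(x_0)\le f(x_0)+T^3/2$, the bound follows on undoing the scaling. □

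Fix $L_g$, $L_H$ and $\Delta>0$. Let $N(\epsilon,\theta)$ be the smallest number of iterations that an instance of Algorithm 2.1 can guarantee for all dimensions, all functions satisfying AF0–AF3 and all admissible directions. Let $N_{\rm mon}(\epsilon,\theta)$ be the same quantity for monotone instances.

**Corollary 4.6** *There are absolute constants $c,C,\theta_0>0$ such that the following hold.*

(i) *For each $\theta\in(0,\theta_0]$ and all sufficiently small $\epsilon$,*
$$e^{-C/\theta^2}\frac{L_g\Delta}{\epsilon^2}\le N(\epsilon,\theta)\le e^{-c/\theta}\frac{L_g\Delta}{\epsilon^2}\qquad\text{and}\qquad N_{\rm mon}(\epsilon,\theta)\ge c\,\theta^2\frac{L_g\Delta}{\epsilon^2}.$$

(ii) *If $\theta$ varies with $\epsilon$ so that $\theta^2\log(1/\epsilon)\to\infty$ as $\epsilon\to0$, then $N(\epsilon,\theta)\ge\epsilon^{-2+o(1)}$.*

(iii) *If $\theta=c/\log(1/\epsilon)$, then, as $\epsilon\to0$,*
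$$N(\epsilon,\theta)=O(\epsilon^{-1.994})\qquad\text{and}\qquad N_{\rm mon}(\epsilon,\theta)=\Omega\big(\epsilon^{-2}/\log^2(1/\epsilon)\big).$$

*Proof* The lower bounds follow from Theorems 3.5(i) and 3.6. For the upper bounds, apply Theorem 4.5 with $J=\lfloor\eta/\sin\theta\rfloor-1$ in (i), and with $J=\lfloor\frac1{23}\log_5(L_g^2/(L_H\epsilon))\rfloor$ in (iii). In the latter case, $\frac1{23}\log_5\frac54>0.006$. □

## 5. Conclusions and perspectives

For every fixed $\theta\in(0,\pi/2)$, the optimal worst-case complexity of gradient-related linesearch methods is $\Theta(\epsilon^{-2})$. This holds on every function class lying between the strictly convex quadratics and the class defined by AF0–AF2. With Lipschitz Hessians, the optimal order at $\theta=0$ is $\epsilon^{-7/4}$ [8,9]. The exponent is therefore discontinuous at $\theta=0$, and the worst-case equivalence with steepest descent ends once stepsizes are optimized. By Theorem 3.5(ii) and (iii), the rates of [5,6] do not survive a fixed angle tolerance either.

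Non-monotonicity nevertheless has a provable worst-case benefit under AF0–AF3. For small fixed angles it improves the constant exponentially in $1/\theta$, and for angles of size $c/\log(1/\epsilon)$ it improves the exponent.

The lower bounds rely on unfavourable admissible directions. They do not imply that a particular rule for generating directions is slow, and they do not cover steps that combine several directions, such as momentum steps. Algorithm 4.1 is a theoretical device: its constants have not been optimized, and we do not claim that its iterates satisfy the acceptance test of [2]. The exact growth of the logarithm of the best possible gain, which lies between the orders $1/\theta$ and $1/\theta^2$, remains open.
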